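# The Price of Periodic Triggering in Neuron Growth Control: Optimal Accuracy with Finite-Level Actuation at the Soma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic event-triggered control (PETC) was brought to axon growth so that feedback could run on time-sliced actuators. With real-valued doses it converges, as continuous-time event-triggered control (CETC) does. We determine what periodic checking costs when the actuator has only $M$ equally spaced levels. Let $\tau$ be the minimal dwell-time and $h\le\tau$ the checking period, in units of the diffusion time of the axon. We consider the nonlinear moving-boundary model near a steady state whose input lies inside the actuator range, under a mild nondegeneracy condition and a fixed bound on the concentration. For small $\tau$, the least error $\mathcal E$ with which a causal controller can make the length follow slowly varying set-points satisfies

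$$\log\frac1{\mathcal E}\asymp\log M+\min\Big\{\Big(\frac1\tau\log\frac{M\tau}{h}\Big)^{1/3},\ \tau^{-1/2}\Big\}.$$

For an on–off actuator, the order is $\tau^{-1/3}$ under periodic updates and $\tau^{-1/2}$ under CETC. PETC attains the CETC order only when its clock is exponentially fast in $\tau^{-1/2}$. The law is achieved by a controller that samples only the length. For almost every constant target, the power $1/3$ for periodic updates cannot be improved by any input, causal or not.

## I. Introduction

An injured neuron regains its function only if its axon grows to the right place. Growth is fed by tubulin, which is made in the soma, carried along the axon and assembled at the growth cone. Diehl et al. [1] model this process by a parabolic PDE on a moving domain, coupled to two ODEs at the tip.

Demir, Koga and Krstic stabilized this model locally by backstepping [2], [3], and then by CETC [4]. That work builds on sampled-data and event-triggered boundary control of parabolic equations [6], [7]. PETC, in which the trigger is examined only at the ticks of a clock [8], was developed for reaction–diffusion equations in [9]. Recent event-triggered designs cover adaptive problems [10] and abstract linear systems [11].

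Our starting point is the paper of Demir, Diagne and Krstic [5]. To accommodate time-sliced therapeutic actuators, they convert the CETC of [4] into a PETC whose period $h$ is at most the CETC dwell-time, and they obtain the same local convergence. The practical question behind this conversion is how much is lost by acting only on a clock. Convergence alone cannot answer it, because the held input in [5] is a real number, and an exact dose can make up for inexact timing. A pump or valve has finitely many settings. Such a device generally leaves a residual error, and the triggering mechanisms can be compared by the least error they allow.

We determine that error, up to constant factors in its logarithm, uniformly in the number of levels, the clock period and the small dwell-time (Theorem 1). The upper bound is local, as in [2]–[5], and does not require open-loop stability. The lower bound applies to every causal controller that keeps the concentration within a fixed bound, whatever it measures. Theorem 4 treats constant targets without any causality assumption. We know of no earlier matching bounds of this kind for a controlled PDE.

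Several ideas come from elsewhere. Standard rounding of PDE controls to finitely many values has first-order error bounds [12], and first-order sigma-delta modulation is used with pulsed actuators [13]. Güntürk [14] obtained exponential accuracy for one-bit coding of bandlimited signals by feeding errors back through quadratically spaced taps; see [15] for refinements and [16] for lower bounds. Our modulator adapts that idea to switching times, which act nonlinearly, and places it inside a feedback loop. Our converse combines a series of the type used in flatness-based planning [17], a construction in the style of Ingham [18], and propagation of smallness as in Borwein, Erdélyi and Kós [19]. Theorem 4 is a quantitative relative of the Szegő–Helson periodicity theorem, and its use of cyclotomic factors follows [20].

Section II presents the model, the accuracy law and the nominal controller. Section III designs the triggering mechanism and proves the upper bound. Section IV proves the lower bounds. Section V compares the mechanisms.

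## II. Axon Growth Modeling and Finite-Level Control

### A. The moving boundary model

The tubulin concentration $c$ on $0<x<l(t)$, the cone concentration $c_{\rm c}$ and the length $l$ obey

$$c_t=Dc_{xx}-ac_x-gc,\tag{1}$$

$$\kappa c(0,t)-c_x(0,t)=q(t),\qquad c(l(t),t)=c_{\rm c}(t),\tag{2}$$

$$l_{\rm c}\dot c_{\rm c}=(a-gl_{\rm c})c_{\rm c}-Dc_x(l,t)-(r_{\rm g}c_{\rm c}+\tilde r_{\rm g}l_{\rm c})(c_{\rm c}-c_\infty),\tag{3}$$

$$\dot l=r_{\rm g}(c_{\rm c}-c_\infty).\tag{4}$$

The constant $\kappa$ is real and all others are positive. The choice $\kappa=-1$ gives the plant of [4], [5], and $\kappa=a/D$ prescribes the total influx.

Let $l_{\rm s}$ be the nominal length. We measure length in units of $l_{\rm s}$ and time in units of $l_{\rm s}^2/D$, and rename the constants. Thus $l_{\rm s}=D=1$ from now on. Write $\mathcal L=\partial_x^2-a\partial_x-g$.

Solutions are strong: $l>0$ and, on bounded time intervals, $c_{\rm c}\in H^1$ and $v(y,t)=c(yl(t),t)$ belongs to $H^1_tL^2_y\cap L^2_tH^2_y$.

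*Remark 1:* The initial state and a bounded input determine the solution. For the difference of two solutions, set $E=l_1\|\delta v\|^2+l_{\rm c}(\delta c_{\rm c})^2+(\delta l)^2$. In $\dot E$, the terms $\delta v_y(1)\delta c_{\rm c}/l_1$ from (1) and (3) cancel. The trace and Young inequalities give $\dot E\le C(1+\|v_2\|_{H^2})E$ on bounded intervals, and Gronwall's lemma applies.

Let $c_{\rm eq}$ solve $\mathcal Lc_{\rm eq}=0$ on $\mathbb R$, with $c_{\rm eq}(0)=c_\infty$ and $c_{\rm eq}'(0)=(a-gl_{\rm c})c_\infty$. The steady state of length $r$ is $c_{\rm eq}(x-r)$. We write the input as $q=q_0+\Delta u$, with $\Delta>0$ and $u\in[0,1]$. The steady value of $u$ is

$$\rho(r)=\big(\kappa c_{\rm eq}(-r)-c_{\rm eq}'(-r)-q_0\big)/\Delta .$$

*Assumption 1:* $0<\rho(1)<1$, and $\rho$ is not constant.

The second condition holds whenever $\kappa\ne a-gl_{\rm c}$, since $\mathcal L$ annihilates no nonzero constant. In particular, it holds for the data of [5].

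### B. Triggering mechanisms and their accuracy

*Definition 1:* Let $M\ge2$, $\tau>0$ and $0\le h\le\tau$. A right-continuous, piecewise constant input $u$ is *admissible* if:

1. its values lie in $\{0,\frac1{M-1},\dots,1\}$;
2. its switching times are at least $\tau$ apart;
3. its switching times are multiples of $h$, when $h>0$.

The case $h=0$ is CETC, the case $h=\tau$ is periodic sampled-data control, and PETC lies between them.

Fix an initial state, a bound $\bar c$, and an interval $I=[1-r_0,1+r_0]$ with $0<r_0\le1/4$. A *reference* is a Lipschitz function $r:[0,\infty)\to I$.

*Definition 2:* A *controller* assigns an admissible input to each reference, so that references which agree on $[0,t]$ receive inputs which agree on $[0,t]$. It has *accuracy* $\varepsilon>0$ if there are $t_0,v_0>0$ such that, whenever $|\dot r|\le v_0$, the solution is global and

$$|c(\cdot,t)|\le\bar c,\qquad |l(t)-r(t)|\le\varepsilon\qquad(t\ge t_0).$$

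The infimum of the accuracies of all controllers is $\mathcal E(M,h,\tau)$.

Every deterministic feedback that produces admissible inputs defines such a map, whatever its sensors, memory or knowledge of the plant. Put

$$\lambda(\beta)=\min\{(\beta/\tau)^{1/3},\tau^{-1/2}\},\qquad \Lambda=\log M+\lambda\big(\log(M\tau/h)\big),\tag{5}$$

with $\log(M\tau/h)=\infty$ when $h=0$.

**Theorem 1:** Let Assumption 1 hold. Let $r_0$ be small enough, $\bar c$ large enough, and the initial state close enough in $H^1\times\mathbb R^2$ to the steady state of length $1$. There is $\tau_0>0$ such that, for all $M\ge2$ and $0\le h\le\tau\le\tau_0$,

$$e^{-\gamma_2\Lambda}\le\mathcal E(M,h,\tau)\le e^{-\gamma_1\Lambda}.$$

Here $\gamma_2$ is absolute and $\gamma_1>0$ depends only on $\rho(1)$.

Theorem 1 follows from Theorems 2 and 3, because $\Lambda\to\infty$ uniformly as $\tau\to0$.

Throughout, $K$ and $K_i$ are absolute constants, and $\gamma>0$ depends only on $\rho(1)$. Constants $C$ may depend on the plant, the actuator range and the nominal controller, and in Section IV also on $r_0$ and $\bar c$. None of them depends on $M$, $h$ or $\tau$.

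### C. Nominal control law design

Let $a_1=a-gl_{\rm c}-r_{\rm g}c_\infty-\tilde r_{\rm g}l_{\rm c}$. Linearize (1)–(4) at length $1$ and seek a solution with length deviation $e^{st}$. Its concentration deviation is $\hat c(x)e^{st}$, where

$$\mathcal L\hat c=s\hat c,\qquad \hat c(1)=\frac s{r_{\rm g}}-c_{\rm eq}'(0),\qquad \hat c'(1)=\frac{(a_1-l_{\rm c}s)s}{r_{\rm g}}-c_{\rm eq}''(0).\tag{6}$$

Its input deviation is $\Xi(s)e^{st}$, with $\Xi(s)=(\kappa\hat c(0)-\hat c'(0))/\Delta$. The function $\Xi$ is entire and real on $\mathbb R$. Solving (6) gives

$$\Xi(s)\sim\frac{l_{\rm c}e^{-a/2}}{2r_{\rm g}\Delta}\,s^2e^{\sqrt s}\qquad(|s|\to\infty,\ \operatorname{Re}s\ge0).$$

**Proposition 1:** There are real polynomials $A,B$ with $\deg B<\deg A$ such that

$$s\,\Xi(s)A(s)-B(s)\ne0\qquad(\operatorname{Re}s\ge0).\tag{7}$$

*Proof:* We use the standard interpolation and approximation argument. Let the real monic polynomial $\Pi$, of degree $n\ge1$, collect the finitely many zeros of $s\Xi$ in the closed right half-plane. On that half-plane, $F=\Pi/(s\Xi)$ is analytic, has no zeros, and vanishes at infinity. By Hermite interpolation, choose a real polynomial $B_0$ of degree less than $n$ such that

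$$F_1=\frac{(s+1)^n+B_0F/(s+1)^n}{\Pi}$$

has no poles there. Since $F_1\to1$ at infinity, it can be approximated uniformly by a real polynomial $F_2$ in $(s-1)/(s+1)$. For a close enough approximation, $F_2(\infty)\ne0$ and

$$F\Big(s\Xi F_2-\frac{B_0}{(s+1)^n}\Big)=(s+1)^n+\Pi(F_2-F_1)\neq0 .$$

Take $A=(s+1)^jF_2$ and $B=(s+1)^{j-n}B_0$ with $j$ large. ∎

Fix such a pair. The length is sampled at the times $t_k=kP$, where the frame length $P$ is chosen below. The nominal command $p$ is generated by

$$\partial_tA(\partial_t)\xi=l(t_k)-r(t_k)\quad(t_k\le t<t_{k+1}),\qquad p=\rho(1)+B(\partial_t)\xi ,\tag{8}$$

with zero initial data. The samples $p_k=p(t_k)$ obey a finite linear recursion.

## III. Periodic Event-Triggered Modulation

### A. The effect of switching away from the soma

The switching error $u-p$ need not be small. The next lemma confines its rough part to a region that the moving boundary does not reach.

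**Lemma 1:** There is a smooth kernel $G:\mathbb R\to L^2(0,1)$, supported in $[0,1]$, with

$$\|G^{(j)}(t)\|\le CK_0^j\,j!^2\qquad(j\ge0),\tag{9}$$

where $K_0\ge1$, that has the following property. For every bounded, piecewise Lipschitz $\tilde u$ vanishing for $t<0$, there is a strong solution of

$$U_t=\mathcal LU-G*\tilde u,\qquad \kappa U(0,t)-U_x(0,t)=\Delta\tilde u,\qquad U(\cdot,0)=0,$$

which vanishes for $x\ge1/2$ and satisfies $|U|\le C\sup|\tilde u|$.

*Proof:* The response of the half-line to a unit impulse in the Robin condition is

$$\Phi(x,t)=e^{ax/2-(g+a^2/4)t}\int_x^\infty e^{(\kappa-a/2)(x-y)}\frac{y\,e^{-y^2/4t}}{\sqrt{4\pi t^3}}\,dy .$$

Fix a smooth $\psi$ with $\psi=1$ for $x\le1/4$ and $\psi=0$ for $x\ge1/2$. Fix $\vartheta$ of Gevrey class two with $\vartheta=1$ for $t\le1/2$ and $\vartheta=0$ for $t\ge1$. Put $U=(\Delta\psi\vartheta\Phi)*\tilde u$. The equations then hold with

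$$G=\Delta\big[\vartheta\,(2\psi'\Phi_x+(\psi''-a\psi')\Phi)-\vartheta'\psi\Phi\big].$$

The bound on $U$ follows from $|\Phi|\le Ct^{-1/2}$. Strong regularity holds on each interval where $\tilde u$ is Lipschitz, since $H^1$ initial data need no compatibility with a Robin condition.

Let $0<t\le1$. On the complex disc $|t'-t|\le t/2$ we have $\operatorname{Re}(1/t')\ge2/(3t)$. Hence $|\Phi|+|\Phi_x|\le Ct^{-2}e^{-x^2/8t}$ on that disc. By Cauchy's estimate, their $j$-th time derivatives are at most $Cj!\,2^jt^{-j-2}e^{-x^2/8t}$. On the support of $G$, either $x\ge1/4$ or $t\ge1/2$, so this is at most $CK^jj!^2$. The same bound shows that $G$ is flat at $t=0$. Leibniz's rule gives (9). ∎

### B. Design of the triggering function

Each rounding error will be passed on to later frames by polynomial extrapolation. We need integer nodes whose weights remain bounded as the order grows.

**Lemma 2:** For integers $b\ge1$ and $m>2b$, consider the $m$ nodes

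$$\mathcal N=\{1,\dots,2b\}\cup\{n_k=\lfloor k^2/b\rfloor:\ 2b\le k<m\}.$$

Let $L_n$, $n\in\mathcal N$, be their Lagrange polynomials. Let $\bar L_n$ be the larger of the maxima of $|L_n|$ and $|L_n'|$ on $[-\frac12,\frac12]$. Then $\sum_n\bar L_n\le e^{K_1b}$, independently of $m$.

*Proof:* Cauchy's estimate on the unit disc gives

$$\bar L_n\le2\prod_{n'\ne n}\frac{n'+1}{|n'-n|}.$$

For distinct $i,k\ge2b$, we have $n_k-2b\ge k^2/(4b)$ and $|i^2-k^2|\ge4b$.

Suppose $n\le2b$. The factors with $n'\le2b$ contribute at most

$$\frac{(2b+1)!}{(n-1)!\,(2b-n)!}\le(2b+1)^24^b.$$

The others contribute at most $\prod_{k\ge2b}(1+12b^2/k^2)\le e^{12b}$.

Suppose $n=n_k$. The factors with $n'\le2b$ contribute at most $(2b+1)!\,(4b/k^2)^{2b}$. For the others,

$$\frac{n_i+1}{|n_i-n_k|}\le\frac{i^2}{|i^2-k^2|}\Big(1+\frac b{i^2}\Big)\Big(1+\frac{2b}{|i^2-k^2|}\Big).$$

The last two factors have product at most $e^{8b}$ over all $i$. Moreover,

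$$\prod_{1\le i<m,\ i\ne k}\frac{i^2}{|i^2-k^2|}=\frac{2\,(m-1)!^2}{(m-1-k)!\,(m-1+k)!}\le2 .$$

Removing the indices $i<2b$ from this product multiplies it by at most $k^{4b-2}/(2b-1)!^2$. Therefore

$$\bar L_{n_k}\le\frac{4e^{8b}(2b+1)!\,(4b)^{2b}}{(2b-1)!^2\,k^2}\le\frac{e^{Kb}}{k^2}.$$

Summing over the nodes proves the claim. ∎

**Selection of the parameters.** Put $\theta=\frac12\min\{\rho(1),1-\rho(1)\}$ and

$$\delta_2=(2eK_0)^{-1/3},\qquad\delta_1=\min\Big\{\frac1{4K_1},\Big(\frac{\delta_2}3\Big)^{3/2}\Big\},\qquad\sigma_0=\min\Big\{\frac{\theta^2}4,e^{-1/\delta_1}\Big\}.$$

Let $P$ be the least multiple of $h$ that is at least $\tau/\sigma_0$. If $h=0$, let $P=\tau/\sigma_0$. In both cases $P\le2\tau/\sigma_0$.

One of two modes is chosen in advance. The *level mode* has step $\sigma=1/(M-1)$. It is used when this step is at most $\sigma_0$ and

$$\log M+\lambda(\log(M-1))\ge\lambda(\log(P/h)).$$

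Otherwise we use the *pulse mode*, with step $\sigma=h/P$. In either mode, set

$$b=\big\lfloor\delta_1\min\{\log(1/\sigma),P^{-1/2}\}\big\rfloor,\qquad m=\big\lfloor\delta_2(b/P)^{1/3}\big\rfloor .$$

For small $\tau$ these choices give

$$b\ge1,\quad m\ge3b,\quad e^{K_1b}\le\sigma^{-1/4},\quad P\max\mathcal N\le1,\quad m\ge\gamma\lambda(\log(1/\sigma)).\tag{10}$$

*Definition 3:* Given commands $p_k\in[\theta,1-\theta]$, and with $\mu_{k,n}=0$ for $k<0$, compute

$$y_k=-\sum_{n\in\mathcal N}\mu_{k-n,n},\qquad d_k=\text{a multiple of $\sigma$ nearest to }p_k+y_k,\qquad\eta_k=d_k-p_k .$$

If $\sigma=0$, no rounding is done. The two modes act as follows.

1. *Pulse mode.* Set $u=1$ on $[t_k,t_k+d_kP)$ and $u=0$ on the rest of the frame. Store
$$\mu_{k,n}=\int_0^{\eta_k}L_n(s)\,ds-y_kL_n(0).$$
2. *Level mode.* Set $u=d_k$ on the whole frame. Store $\mu_{k,n}=(\eta_k-y_k)L_n(0)$.

For $h>0$, the pulse mode is a periodic event-trigger with dynamic variable $y_k$. The valve closes at the first clock tick at which

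$$\Gamma(t)=t-t_k+h/2-(p_k+y_k)P>0 .$$

**Proposition 2:** The input of Definition 3 is admissible. Let $\bar p=p_k$ on $[t_k,t_{k+1})$, and extend $u-\bar p$ by zero to $t<0$. Let $\operatorname{osc}_t$ be the oscillation of the $p_k$ with $t_k\in[t-3,t]$. For small $\tau$,

$$\|G*(u-\bar p)(t)\|\le C\big(P\operatorname{osc}_t+P\mathbf 1_{t<1}+e^{-\gamma\Lambda}\big).\tag{11}$$

*Proof:* *Admissibility.* In both modes, $|\mu_{j,n}|\le\bar L_n(\sigma+\eta_j^2)/2$ when $|\eta_j|\le1/2$. Suppose $|\eta_j|\le\sqrt\sigma$ for all $j<k$. Lemma 2 and (10) give $|y_k|\le\sigma^{3/4}$, and so $|\eta_k|\le\sigma^{3/4}+\sigma/2\le\sqrt\sigma$. By induction,

$$|y_k|,\ |\eta_k|\le\sqrt\sigma\le\theta/2,\qquad\sum_n|\mu_{k,n}|\le1 .$$

Thus $d_k\in[\theta/2,1-\theta/2]$. Switches fall on the clock and are at least $\theta P/2\ge\tau$ apart.

*Extrapolation error.* Fix $t$ and put $\varphi(s)=G(t-Ps)$, so that $\|\varphi'\|\le CP$. Apply the Lagrange remainder formula to scalar projections of $\varphi$. By (9), for all real $x$ and $|s|\le1/2$,

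$$\Big\|\varphi(x+s)-\sum_nL_n(s)\varphi(x+n)\Big\|\le C(K_0P)^mm!\Big(\frac{2m^2}b\Big)^m\le Ce^{-m}.\tag{12}$$

The last step uses $2K_0Pm^3/b\le1/e$. In the sums below, only frames with $t_k\in[t-3,t]$ contribute, and there are at most $C/P$ of them.

*Level mode.* Let $\bar\varphi(s)=\int_s^{s+1}\varphi$, which also satisfies (12). Then $G*(u-\bar p)(t)=P\sum_k\eta_k\bar\varphi(k)$, and

$$\eta_k\bar\varphi(k)=y_k\bar\varphi(k)+\sum_n\mu_{k,n}\bar\varphi(k+n)+O(\sigma e^{-m}).$$

By the definition of $y_k$, the first two terms cancel on summing over $k$. The total is $O(\sigma e^{-m})$.

*Pulse mode.* Here $G*(u-\bar p)(t)=S_1+S_2$, where

$$S_1=P\sum_k\Big(\int_k^{k+p_k}\varphi-p_k\int_k^{k+1}\varphi\Big),\qquad S_2=P\sum_k\int_0^{\eta_k}\varphi(k+p_k+s)\,ds .$$

By (12), the $k$-th integral in $S_2$ equals

$$y_k\varphi(k+p_k)+\sum_n\mu_{k,n}\varphi(k+n+p_k)+O(e^{-m}).$$

Substituting for $y_k$ gives

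$$S_2=P\sum_{k,n}\mu_{k,n}\big[\varphi(k+n+p_k)-\varphi(k+n+p_{k+n})\big]+O(e^{-m}).$$

Hence $\|S_2\|\le C(P\operatorname{osc}_t+e^{-m})$.

Each bracket in $S_1$ is $O(P)$, and so is its derivative with respect to $p_k$. Thus $\|S_1\|\le CP$ for all $t$. For $t\ge1$, replace all contributing $p_k$ by one of them, at a cost of $CP\operatorname{osc}_t$. What remains is the convolution of $G$ with a $P$-periodic function of mean zero and modulus at most one. The $j$-th zero-mean primitive of that function is bounded by $P^j$. Integrating by parts $j=\lfloor(eK_0P)^{-1/2}\rfloor$ times gives the bound $C(K_0Pj^2)^j\le Ce^{-j}$.

*Comparison of the modes.* By (10), the residual term has exponent at least $\gamma[\log M+\lambda(\log(M-1))]$ in level mode and $\gamma\lambda(\log(P/h))$ in pulse mode. Since $\lambda$ is increasing and subadditive,

$$\Lambda\le\big[\log M+\lambda(\log(M-1))\big]+\lambda(\log(P/h)).$$

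If $1/(M-1)\le\sigma_0$, the chosen mode corresponds to the larger of these two terms. Otherwise $M-1<1/\sigma_0\le P/h$, and for small $\tau$ the first term is at most twice the second. This proves (11). ∎

### C. Local convergence to the optimal accuracy

**Theorem 2:** Suppose $0<\rho(1)<1$. There are $\alpha,C,r_0,\tau_0>0$ and an $H^1\times\mathbb R^2$ neighborhood of the steady state with the following property. Let $M\ge2$ and $0\le h\le\tau\le\tau_0$, let the initial state lie in that neighborhood, and let the reference satisfy $|\dot r|\le v_0$. Then (1)–(4), controlled by (8) and Definition 3, has a global solution with $|c|\le C$, and

$$|l(t)-r(t)|+\sup_{1/2\le x\le l(t)}|c(x,t)-c_{\rm eq}(x-r(t))|\le C\big(e^{-\alpha t}+v_0+e^{-\gamma\Lambda}\big).\tag{13}$$

*Proof:* *The error system.* Put $z=l-1$, $\zeta=c_{\rm c}-c_\infty$ and $\tilde u=u-p$, and let $U$ be given by Lemma 1. Choose a smooth $\chi$ that vanishes on $[0,\frac12]$ and equals one near $1$. Choose a smooth $\psi_1$, supported in $[0,\frac12]$, with $\kappa\psi_1(0)-\psi_1'(0)=\Delta$. On $0\le y\le1$ define

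$$v(y,t)=c(y+\chi(y)z,t),\qquad w=v-c_{\rm eq}(y-1)-\psi_1(y)\,(p-\rho(1))-U .$$

With $J=1+\chi'z$, we have

$$v_t=J^{-1}(J^{-1}v_y)_y+(r_{\rm g}\zeta\chi-a)J^{-1}v_y-gv .$$

The right side differs from $\mathcal Lv$ only where $U$ and $\psi_1$ vanish. The remaining equations are

$$w_y(0)=\kappa w(0),\quad w(1)=\zeta,\quad l_{\rm c}\dot\zeta=-w_y(1)+a_1\zeta-r_{\rm g}\zeta^2,\quad\dot z=r_{\rm g}\zeta .$$

Let $X$ consist of $w,\zeta,z$ and the state of (8). Let $\mathcal H$ be the product of $L^2(0,1)$ with the finite-dimensional components. Let $\mathcal V$ be its subspace with $w\in H^1$ and $w(1)=\zeta$. Let $\mathcal D\subset\mathcal V$ require in addition $w\in H^2$ and $w_y(0)=\kappa w(0)$. Since $\deg B<\deg A$, both $p-\rho(1)$ and $\dot p$ are linear in $X$. The closed loop is therefore

$$\dot X=\mathcal AX+f(X)+G*\tilde u+\mathcal B\,\big(z(t_k)-z(t)+1-r(t_k)\big).\tag{14}$$

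Here $\mathcal B$ is the input vector of (8), and $\mathcal A:\mathcal D\to\mathcal H$ is the linearization of the unsampled loop. Neither depends on $M,h,\tau$.

The remainder $f$ consists of $-r_{\rm g}\zeta^2/l_{\rm c}$ in the cone equation and $f_2w_{yy}+f_1w_y+f_0$ in the PDE. The $f_i$ are smooth in $(y,z,\zeta)$. At $z=\zeta=0$, the coefficients $f_1,f_2$ vanish and $f_0$ vanishes to second order.

*The linear part.* The operator $(w,\zeta)\mapsto(w_{yy},-w_y(1)/l_{\rm c})$ is self-adjoint for the norm $\|w\|^2+l_{\rm c}\zeta^2$. Its negative has the form $\int w_y^2+\kappa w(0)^2$. The rest of $\mathcal A$ is bounded from $\mathcal V$ to $\mathcal H$. Hence $\mathcal A$ generates an analytic semigroup and has compact resolvent.

Consider an eigenvector with eigenvalue $s$. The function $w+\psi_1B(s)\xi-z\chi c_{\rm eq}'(y-1)$ solves (6) with its data multiplied by $z$. Thus $B(s)\xi=\Xi(s)z$, while (8) gives $z=sA(s)\xi$. If $\operatorname{Re}s\ge0$, then (7) forces $\xi=0$, and the whole vector vanishes. So the semigroup is exponentially stable.

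Let $|X|_n$ be the norm in $L^2(\mathcal D)\cap C(\mathcal V)$ over $[n,n+1]$, or over the part of this interval before a given final time. Analytic semigroups on Hilbert spaces have maximal $L^2$ regularity [21]: on bounded intervals, forcing in $L^2(\mathcal H)$ gives a response bounded in $L^2(\mathcal D)\cap H^1(\mathcal H)$. Here the trace space is $\mathcal V$. Together with exponential stability, this gives $\alpha>0$ such that solutions of $\dot X=\mathcal AX+F$ satisfy

$$|X|_n\le Ce^{-2\alpha n}\|X(0)\|_{\mathcal V}+C\sum_{j\le n}e^{-2\alpha(n-j)}\|F\|_{L^2(j,j+1;\mathcal H)}.\tag{15}$$

The form of $f$ shows that, for small $\varrho$ and $|X|_j,|X'|_j\le\varrho$,

$$\|f(X)-f(X')\|_{L^2(j,j+1;\mathcal H)}\le C\varrho\,|X-X'|_j .\tag{16}$$

*Global existence.* On each frame, $u$ and $p$ are determined at its start. By (15) and (16), the contraction principle continues the solution while it remains small. As long as $\sup_n|X|_n\le\varrho$, we have $p_k\in[\theta,1-\theta]$ and $|\bar p-p|\le CP$. Then (11) and (15) give

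$$\sup_n|X|_n\le C\big(\|X(0)\|_{\mathcal V}+\varrho^2+r_0+P+e^{-\gamma\Lambda}\big).$$

Fix $\varrho$ small. Then take $\|X(0)\|_{\mathcal V}$, $r_0$ and $\tau_0$ so small that the right side is at most $\varrho/2$. The solution is global, and $|c|\le C$ by Lemma 1.

*Tracking.* Condition (7) gives $B(0)\neq0$. Each constant $r\in I$ therefore yields an equilibrium $X^r$ of the unsampled loop, with $\xi=(\rho(r)-\rho(1))/B(0)$. It satisfies

$$\mathcal AX^r+f(X^r)+\mathcal B(1-r)=0,\qquad\|X^r\|_{\mathcal D}\le Cr_0 .$$

Fix a final time $T$ and put $Y=X-X^{r(T)}$. Both $|\dot p|$ and $|\dot z|$ are at most $C\|Y\|_{\mathcal V}$. By (11), (14) and (16), $\dot Y=\mathcal AY+F$ on $[0,T]$, where

$$\|F\|_{L^2(j,j+1;\mathcal H)}\le C(\varrho+P)\max_{j-3\le i\le j}|Y|_i+C\big(v_0(T-j+1)+e^{-\gamma\Lambda}+P\mathbf 1_{j=0}\big).$$

For $S=\max_{j\le T}e^{-\alpha(T-j)}|Y|_j$, inequality (15) now yields

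$$S\le C(\varrho+P)S+C\big(e^{-\alpha T}+v_0+e^{-\gamma\Lambda}\big).$$

For small $\varrho$ and $\tau_0$ the first term is absorbed. Since $U=0$ for $y\ge1/2$, the left side of (13) at time $T$ is at most $C\|Y(T)\|_{\mathcal V}\le CS$. ∎

## IV. Limits of All Triggering Mechanisms

### A. What an accurate length implies about the input

No smallness of the concentration error is assumed in this section.

**Lemma 3:** Let $r\in[\frac34,\frac54]$ be constant, $\varepsilon\le\frac14$ and $\Omega\ge1$. Consider global solutions with $u\in[0,1]$ that satisfy $|c|\le\bar c$ and $|l-r|\le\varepsilon$ for $t\ge t_0$.

(i) If $\varphi\in L^1(\mathbb R)$ has spectrum in $[-\Omega,\Omega]$, then

$$\limsup_{T\to\infty}\Big|\int_0^\infty\varphi(t-T)(u(t)-\rho(r))\,dt\Big|\le C\varepsilon e^{6\sqrt\Omega}\|\varphi\|_1 .$$

(ii) If two such solutions have the same state at a time $t_*\ge t_0+1$, then for $\operatorname{Re}s\ge1$ and $|s|\le\Omega$,

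$$\Big|\int_{t_*}^\infty e^{-s(t-t_*)}(u_1-u_2)\,dt\Big|\le C\varepsilon e^{6\sqrt\Omega}.$$

*Proof:* *Tip velocity.* On $-\frac12\le y\le0$, the function $v(y,t)=c(l(t)+y,t)$ satisfies $v_t=v_{yy}+(\dot l-a)v_y-gv$. For $t\ge t_0$, the quantities $v$, $\dot l$ and $l_{\rm c}v_t(0,t)+v_y(0,t)$ are bounded by $C$.

Test the equation with $\chi^2v$, where $\chi$ is a space-time cutoff vanishing near $y=-\frac12$. This bounds $v_y$ locally in $L^2$. Next test with $\chi_1^2v_t$, for a smaller cutoff $\chi_1$. The boundary contribution $l_{\rm c}\chi_1^2v_t(0,t)^2$ has the favorable sign, so $\int_t^{t+1}\dot c_{\rm c}^2\le C$ for $t\ge t_0+1$. Since $\ddot l=r_{\rm g}\dot c_{\rm c}$, interpolation on $[t,t+1]$ gives

$$\int_t^{t+1}\dot l^2\le C\|l-r\|_{L^2}\|l-r\|_{H^2}\le C\varepsilon .\tag{17}$$

*An adjoint solution.* Let $W(x,s)=\sum_jW_j(x)s^j$ solve

$$W_{xx}+aW_x-gW=sW,\qquad W(0,s)=1,\qquad W_x(0,s)=\kappa-a .$$

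On $0\le x\le2$, the functions $W,W_x,W_{xx}$ are bounded by $Ce^{3\sqrt{|s|}}$. Cauchy's estimate on $|s|=2\Omega$ bounds $W_j,W_j',W_j''$ by $Ce^{3\sqrt{2\Omega}}(2\Omega)^{-j}$.

Let $t_*\ge t_0+1$, and suppose that $\varphi$ satisfies

$$\sum_{n\ge0}\ \sup_{[t_*+n,\,t_*+n+1]}|\varphi^{(j)}|\le N\Omega^j\qquad(j\ge0).\tag{18}$$

Then $Z=\sum_jW_j(x)(-\partial_t)^j\varphi$ solves $Z_t+Z_{xx}+aZ_x-gZ=0$, with $Z(0,t)=\varphi$ and $Z_x(0,t)=(\kappa-a)\varphi$. For $Z$ and its derivatives up to order two, the suprema over the strips $[0,2]\times[t_*+n,t_*+n+1]$ have sum at most $CNe^{5\sqrt\Omega}$.

*Duality.* Put

$$S=l_{\rm c}Z_t-gl_{\rm c}Z-Z_x,\qquad R=\frac{S-\tilde r_{\rm g}l_{\rm c}Z}{r_{\rm g}}+l_{\rm c}c_\infty Z_x .$$

Integrate by parts, eliminate $c_x(l,t)$ by (3), and substitute $c_{\rm c}=c_\infty+\dot l/r_{\rm g}$. This gives the exact identity

$$\frac d{dt}\Big[\int_0^lZc\,dx+l_{\rm c}Z(l,t)c_{\rm c}\Big]=\varphi q+c_\infty S(l,t)+R(l,t)\dot l+\frac{l_{\rm c}}{r_{\rm g}}Z_x(l,t)\dot l^2 .$$

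Let $H(t)$ be the bracket, minus the same bracket for the steady state of length $r$, minus $\int_r^lR\,dx$. Then

$$\dot H=\Delta\varphi\,(u-\rho(r))+\int_r^l(c_\infty S_x-R_t)\,dx+\frac{l_{\rm c}}{r_{\rm g}}Z_x(l,t)\dot l^2 .$$

Since $H(t)\to0$ as $t\to\infty$, inequality (17) yields

$$\Big|H(t_*)+\Delta\int_{t_*}^\infty\varphi\,(u-\rho(r))\,dt\Big|\le C\varepsilon Ne^{5\sqrt\Omega}.\tag{19}$$

For (i), Bernstein's inequality gives (18) for $\varphi(\cdot-T)$ with $N=2\Omega\|\varphi\|_1$. As $T\to\infty$, the integral over $[0,t_*]$ tends to zero. So does $H(t_*)$, by dominated convergence in the series for $Z$.

For (ii), take $\varphi=e^{-s(t-t_*)}$ and $N=2$. The two solutions have the same $H(t_*)$, so we subtract their estimates (19). ∎

### B. Distinct admissible inputs differ at low frequency

**Lemma 4:** Let $h>0$, $\beta=\log(M\tau/h)$ and $8\le\Omega\le1/\tau$. Suppose two admissible inputs first differ at $t_*>0$. Then there is $s$ with $\operatorname{Re}s\ge1$ and $|s|\le\Omega$ such that

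$$\Big|s\int_{t_*}^\infty e^{-s(t-t_*)}(u_1-u_2)\,dt\Big|\ge\exp\Big(-\frac{K_2\beta}{\Omega\tau}\Big).$$

*Proof:* Move $t_*$ to zero and take $\tau$ as the unit of time. Put $\delta=\Omega\tau\le1$. Let $u_1-u_2$ have jumps $J_j$ at the times $0=x_0<x_1<\cdots$. Then $|J_0|\ge1/M$, and $x_j\ge h/\tau$ for $j\ge1$. The expression to be bounded becomes

$$F(s)=s\int_0^\infty e^{-st}(u_1-u_2)\,dt=\sum_jJ_je^{-sx_j},\qquad|F(s)|\le\frac{|s|}{\operatorname{Re}s}.$$

It suffices to find $s$ with $\operatorname{Re}s\ge\delta/8$, $|s|\le\delta$ and $|F(s)|\ge e^{-K_2\beta/\delta}$.

*Isolating the first jump.* The function $k(t)=(\sin(10t)/(10t))^2$ is the Fourier transform of a probability measure on $[-20,20]$. On any $\frac12$-separated set containing zero, the matrix $k(x-x')$ is within $\frac12$ of the identity on $\ell^1$. Hence some combination of translates of $k$, with coefficients of total modulus at most two, equals one at zero and vanishes on the rest of the set.

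Apply this to each input, using zero together with its switching times in $[\frac12,\infty)$. At most two jumps lie in $(0,\frac12)$. For each of them, take also the factor $(e^{-it}-e^{-ix_j})/(1-e^{-ix_j})$. The product of all these functions has the form $\int e^{-i\omega t}d\nu(\omega)$, with

$$\operatorname{supp}\nu\subset[-42,42],\qquad\|\nu\|\le K(\tau/h)^2 .$$

It equals one at $x_0$ and zero at all other $x_j$. Thus $\int F(1+i\omega)\,d\nu=J_0$. Since $\beta\ge\log2$, there is $|\omega_1|\le42$ with

$$|F(1+i\omega_1)|\ge e^{-K\beta}.\tag{20}$$

*Passing to low frequency.* Let $z_1=1/(1+i\omega_1)$ and $z_0=1/(2(1+42^2))$. Then $\operatorname{Re}z_1\ge2z_0$ and $|z_1|\le1$. The function $E(z)=z_0F(1/z)/z$ is analytic and bounded by one on $\operatorname{Re}z\ge z_0$. Let $E_*$ be its maximum modulus on the disc $|z-3/\delta|\le1/\delta$.

The Green function

$$\mathcal G(z)=\log\Big|\frac{z+3/\delta-2z_0}{z-3/\delta}\Big|$$

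vanishes on $\operatorname{Re}z=z_0$ and is at most $\log7<2$ on the boundary of the disc. The maximum principle, on the half-plane with the disc removed, gives

$$\log|E(z_1)|\le\tfrac12\mathcal G(z_1)\log E_* .$$

Direct computation gives $\mathcal G(z_1)\ge\frac12\log(1+z_0\delta/2)\ge\delta/K$. With (20), we obtain $E_*\ge e^{-K_2\beta/\delta}$. On the disc, $|E(z)|\le|F(1/z)|$, and $s=1/z$ satisfies $|s|\le\delta$ and $\operatorname{Re}s\ge\delta/8$. ∎

**Theorem 3:** Suppose $\rho$ is not constant, and fix $\bar c$ and $r_0\in(0,\frac14]$. For all small $\tau$, all $M\ge2$, all $0\le h\le\tau$ and every initial state,

$$\mathcal E(M,h,\tau)\ge C^{-1}e^{-K\Lambda}.$$

*Proof:* Let a controller have accuracy $\varepsilon$. We may assume $\varepsilon\le\min\{r_0/3,1/16\}$. Put $\beta=\log(M\tau/h)$.

*Case $\beta\le\tau^{-1/2}$.* Take $r_1\equiv1$. Let $r_2$ equal one until time $t_0+1$, rise with slope $v_0$ to $1+3\varepsilon$, and then stay there. After $t_0$, both lengths remain within $4\varepsilon$ of one. Eventually $l_1\le1+\varepsilon<l_2$.

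By Remark 1, the inputs must differ. By causality, they first do so at some $t_*\ge t_0+1$, and the two states agree at $t_*$. Choose $\Omega=(\beta/\tau)^{2/3}$. For small $\tau$, we have $8\le\Omega\le1/\tau$ and $\beta/(\Omega\tau)=\sqrt\Omega$. Lemmas 3(ii) and 4 give

$$e^{-K_2\sqrt\Omega}\le C\varepsilon\,\Omega\,e^{6\sqrt\Omega}.$$

Since $\sqrt\Omega=\lambda(\beta)\le\Lambda$, the claim follows.

*Case $\beta>\tau^{-1/2}$, including $h=0$.* The set $\rho(I)$ is a nondegenerate interval, because $\rho$ is analytic and not constant. Hence some $r\in I$ has $\rho(r)$ at distance at least $1/(CM)$ from every level. Use this constant reference, and put $S=\limsup_{t\to\infty}|u-\rho(r)|\ge1/(CM)$.

The input has finitely many values. So eventually $|u-\rho(r)|\le S$, and $u-\rho(r)$ is constantly $S$ or $-S$ on arbitrarily late intervals of length $\tau$. For $\Omega=11/\tau$, the Fejér kernel $(1-\cos\Omega t)/(\pi\Omega t^2)$ has mass one, of which at most $\frac14$ lies outside $[-\frac\tau2,\frac\tau2]$. Centering it on those intervals in Lemma 3(i) gives

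$$S/2\le C\varepsilon e^{20/\sqrt\tau}.$$

In this case $\Lambda=\log M+\tau^{-1/2}$, and the claim follows. ∎

### C. Constant targets

The first case of Theorem 3 uses the need to respond to a change of set-point. Some constant targets are easier: if $\rho(r)$ is a level, a constant input holds the steady state exactly. Almost every target, however, obeys the one-third law up to a logarithm.

**Theorem 4:** Suppose $\rho$ is not constant, and fix $M$ and $\bar c$. For almost every $r\in[\frac34,\frac54]$ there is $h_0>0$ with the following property. Let $0<h\le h_0$, and let $u$ be any input with values in $\{0,\frac1{M-1},\dots,1\}$ that switches only at multiples of $h$. Every global solution with $|c|\le\bar c$ for large $t$ satisfies

$$\limsup_{t\to\infty}|l(t)-r|\ge\exp\Big(-K\Big(\frac1h\log\frac1h\Big)^{1/3}\Big).$$

*Proof:* Let $n=\lceil K_3(h^{-1}\log h^{-1})^{1/3}\rceil$, with $K_3$ large. Suppose that eventually $|l-r|\le\varepsilon:=e^{-10n}$. Put $x_k=(M-1)u(kh)\in\mathbb Z$ and $x_*=(M-1)\rho(r)$.

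*A nearly integer test function.* Take $h$ as the unit of time, and put $\omega=nh/2$ and $N=\lceil40/\omega\rceil$. Consider the $2^{n^2}$ functions

$$\varphi(t)=\Pi(\omega t)\Big(\frac{\sin\omega t}{\omega t}\Big)^{2n},$$

where $\Pi$ has degree less than $n$ and coefficients in $10^n\{0,1,\dots,2^n-1\}$. Their spectra lie in $[-n^2h,n^2h]$, which corresponds to $\Omega=n^2$ in Lemma 3. Write $\varphi_k=\int_k^{k+1}\varphi$.

For large $K_3$ and small $h$, we have $(32MN)^{2N}<2^{n^2}$. By the pigeonhole principle, two of these functions have a difference, again called $\varphi$, with

$$\operatorname{dist}(\varphi_k,\mathbb Z)\le\frac1{32MN}\qquad(-N\le k<N).$$

We have $|\varphi(t)|\le n20^n\min\{1,|\omega t|^{-n-1}\}$. Hence $\|\varphi\|_1\le8\cdot20^n/h$, and $\int_{|t|\ge N}|\varphi|\le2^{1-n}/\omega\le1/(16M)$. There are thus integers $\nu_k$, zero outside $-N\le k<N$, with

$$\sum_k|\varphi_k-\nu_k|\le\frac1{8M}.\tag{21}$$

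These integers are not all zero. Indeed, the coefficients of a polynomial of degree less than $n$ are at most $3^n$ times its maximum modulus on $[-1,1]$. Since $\sin^21>0.7$, we get $\sup|\varphi|\ge(7/3)^n\ge2$. Bernstein's inequality gives $|\varphi'|\le\frac12\sup|\varphi|$ for small $h$. So some $|\varphi_k|\ge1$.

*The input is eventually periodic.* For small $h$, Lemma 3(i) gives

$$\limsup_{j\to\infty}\Big|\sum_{k\ge-j}\varphi_k(x_{k+j}-x_*)\Big|\le CMe^{-4n}20^n/h<\tfrac18 .$$

By (21), the integers $\sum_k\nu_kx_{k+j}$ eventually lie within $\frac14$ of the fixed number $x_*\sum_k\varphi_k$. They are therefore eventually constant. So $(x_k)$ eventually satisfies a nontrivial homogeneous linear recurrence of order at most $2N$. Since it takes finitely many values, it is eventually periodic.

*Its mean has a small denominator.* The minimal polynomial over $\mathbb Q$ of the periodic tail is a product of distinct cyclotomic polynomials, of total degree at most $2N$. Let $\Pi_0$ be this product with any factor $z-1$ removed. Applying $\Pi_0$, as a polynomial in the shift, gives a constant integer sequence. Hence the mean $\bar x$ of the tail satisfies $\Pi_0(1)\bar x\in\mathbb Z$.

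For $k>1$, the $k$-th cyclotomic polynomial takes the value $p$ at one if $k$ is a power of the prime $p$, and the value one otherwise. In the first case its degree is at least $k/2$. The prime-power indices in $\Pi_0$ therefore have sum at most $4N$.

By Chebyshev's bound, the indices up to $n$ contribute at most $2n$ to $\log\Pi_0(1)$. The others contribute at most $(4N/n)\log(4N)$, which is at most $n$ for large $K_3$. So $\bar x$ has denominator at most $e^{3n}$.

*Conclusion.* Apply Lemma 3(i) to the Fejér kernel with $\Omega=1$, and average over a period. This gives $|\bar x-x_*|\le CMe^{-10n}$.

For almost every real $x_*$, there is $C_*$ with $|x_*-i/j|\ge1/(C_*j^3)$ for all fractions $i/j$. This holds for almost every $r$, because $\rho$ is analytic and not constant. We would then have $e^{-9n}\le C_*CMe^{-10n}$, which is false for small $h$. ∎

## V. Comparison of the Triggering Mechanisms

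For an on–off actuator ($M=2$) and $\tau\to0$, Theorem 1 gives the following orders.

| Mechanism | Clock | Order of $\log(1/\mathcal E)$ |
|---|---|---|
| Periodic updates | $h=\tau$ | $\tau^{-1/3}$ |
| PETC | $h$ a fixed fraction of $\tau$ | $\tau^{-1/3}$ |
| PETC | $h=\tau^k$, $k>1$ fixed | $(\tau^{-1}\log\tau^{-1})^{1/3}$ |
| PETC | $h\le\tau e^{-1/\sqrt\tau}$ | $\tau^{-1/2}$ |
| CETC | $h=0$ | $\tau^{-1/2}$ |

PETC attains the CETC order if and only if $\sqrt\tau\log(\tau/h)$ stays bounded away from zero. The rule $h\le\tau$, which suffices for convergence with real-valued doses [5], thus does not preserve the order of accuracy with a two-level device.

The law also shows how timing and dosing can be exchanged. While $\log(M\tau/h)\le\tau^{-1/2}$, its order depends on $M$ and $h$ only through $M\tau/h$. In that range, checking the trigger $\tau/h$ times per dwell-time gives the same order as multiplying the number of levels by $\tau/h$. Beyond that range, a faster clock no longer improves the order.

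## VI. Conclusion

We have determined the best order of accuracy for local axon length regulation with a finite-level, clocked actuator and a small minimal dwell-time. A linear controller using length samples, followed by a periodic event-trigger that passes its rounding errors forward, attains this order. No causal controller with the prescribed concentration bound improves on it.

The result is asymptotic, and we have not found the best values of $\gamma_1$ and $\gamma_2$. For a typical constant target in $I$ and periodic updates, Theorems 2 and 4 leave a factor $(\log h^{-1})^{1/3}$ in the exponent. The measurements are assumed exact, and the corresponding law under sensor noise remains open.
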